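\documentclass[a4paper, 12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks, linkcolor = purple, citecolor = purple]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{argmax}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\normxi}[1]{\Vert{#1}\Vert_\xi}
\newcommand{\norms}[1]{\Vert{#1}\Vert_2}

\begin{document}

\title{Subset selection for matrices in spectral norm:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
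\maketitle

\begin{abstract}
We revisit the problem of choosing $k$ columns of a wide matrix $X \in \R^{m \times n}$ so that the pseudoinverse of the chosen submatrix has small norm. Kozyrev and Osinsky proved that a deterministic greedy algorithm meets an explicit bound on this norm in $O(nkm^2)$ operations. We give a short proof of their theorem, including its exact constant and its operation count. The proof uses a scale-invariant potential of the columns that have not yet been selected. The barrier moves by a fixed amount at each step, and a step is justified by the Sherman--Morrison formula and two applications of the Cauchy--Schwarz inequality. The resulting bound is strictly better than the original one for every $m \geq 2$, and the algorithm needs neither eigenvalue decompositions nor bisection.
\end{abstract}

\section{Introduction}

\subsection{Subset selection for matrices}

Let $X \in \R^{m \times n}$ have more columns than rows. We would like to keep only a few of the columns and still have a matrix that is far from losing rank. Write $\overline{a,b} = \{a, a+1, \dots, b\}$, let $X_\cS$ consist of the columns of $X$ with indices in $\cS$, and let $X_\cS^\dag$ be its Moore--Penrose pseudoinverse.

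\begin{problem}[Subset selection for matrices]\label{prm:subset}
Let $X \in \R^{m \times n}$ have rank $m < n$, and let $k \in \overline{m,n}$. Among the sets $\cS \subseteq \overline{1,n}$ with $|\cS| \leq k$ and $\rank X_\cS = m$, find one with the least value of $\normxi{X_\cS^\dag}$. Here $\xi = 2$ stands for the spectral norm and $\xi = F$ for the Frobenius norm.
\end{problem}

The spectral norm version is NP-hard~\cite{CM}. One therefore looks for fast algorithms that bound the ratio $\normxi{X_\cS^\dag}^2 / \normxi{X^\dag}^2$ in terms of $m$, $k$ and $n$ alone.

\subsection{Applications}

Such bounds control the error of column and cross low-rank approximations, where the rows of $X$ are leading singular vectors. They are also used in experimental design, feature selection and the construction of well-connected subgraphs. We refer to~\cite{AB, KO} for these connections.

\subsection{Our contributions}

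Kozyrev and Osinsky~\cite[Theorem~1]{KO} showed that a deterministic algorithm can select $k$ distinct columns such that $X_\cS$ has full rank and, for $\xi \in \{2, F\}$,
\begin{equation}\label{eqn:tighter}
\normxi{X_\cS^\dag}^2 \leq \frac{n}{m}\left(\frac{\alpha - 1}{\alpha - k}\right)^2 \normxi{X^\dag}^2\,, \qquad \alpha = \sqrt{(k-1)m + 1}\,,
\end{equation}
where the factor is read as $n$ if $m = k = 1$. Their theorem also contains the weaker bound
\begin{equation}\label{eqn:looser}
\normxi{X_\cS^\dag}^2 \leq \frac{n}{\left(\sqrt{k} - \sqrt{m-1}\right)^2} \normxi{X^\dag}^2
\end{equation}
and the operation count $O(km^3 + kmT_X)$, where $T_X \geq n$ is the cost of one product of $X^T$ with a vector. We contribute the following.

\begin{enumerate}
\item We give a short, self-contained proof of this whole statement. It rests on one lemma about a single greedy step (Lemma~\ref{lem:step}). The case $m = 1$ needs no separate argument.

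\item The same proof gives a better bound. For $C \geq 0$, let
\[
\sigma(C) = \frac{\sqrt{C + n(k-m+1)} - \sqrt{C}}{n}
\]
be the positive root of
\begin{equation}\label{eqn:sigma}
n\sigma^2 + 2\sqrt{C}\,\sigma = k - m + 1\,.
\end{equation}
By~\eqref{eqn:sigma}, $\sigma(C)$ is strictly decreasing in $C$. The factor in~\eqref{eqn:tighter} turns out to be $\sigma(C)^{-2}$ with $C = n(m-1)^2/m$. Theorem~\ref{thm:main} gives the factor $\sigma(C_*)^{-2}$ with
\begin{equation}\label{eqn:C}
C_* = (n-k+1)(m-1)^2/m\,.
\end{equation}
\end{enumerate}

\subsection{Related work}

We first compare guarantees, and then turn to earlier proofs of a similar kind.

\subsubsection{Approximation algorithms}

Table~\ref{tbl:algorithms} collects the deterministic algorithms nearest to ours. The bound of Xie and Xu~\cite{XX}, proved with interlacing polynomials, also has the form $\sigma(C)^{-2}$, because
\[
n\,\sigma\bigl(m(n-k-1)\bigr) = \sqrt{(k+1)(n-m)} - \sqrt{m(n-k-1)}\,.
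\]

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Bound on $\norms{X_\cS^\dag}^2 / \norms{X^\dag}^2$ & Operations \\
\hline \hline
Alg.~2 in~\cite{AB} & $1 + m(n-k)/(k-m+1)$ & $O(nm^2 + nm(n-k))$ \\
\hline
Alg.~1 in~\cite{KOvol} & $1 + m(n-k)/(k-m+1)$ & $O(nkm)$ \\
\hline
Alg.~1 in~\cite{XX}, $k < n$ & $\sigma\bigl(m(n-k-1)\bigr)^{-2}$ & $O(nkm^\theta)$ \\
\hline
Alg.~4 in~\cite{KO} & $\sigma\bigl(n(m-1)^2/m\bigr)^{-2}$ & $O(nkm^2)$ \\
\hline
Algorithm~\ref{alg:main} below & $\sigma\bigl((n-k+1)(m-1)^2/m\bigr)^{-2}$ & $O(nkm^2)$ \\
\hline
\end{tabular}
\caption{Guarantees and costs for dense $X$. The exponent of matrix multiplication is denoted by $\theta$, and factors depending on the precision are suppressed.}
\label{tbl:algorithms}
\end{table}

The bounds compare as follows.
\begin{itemize}
\item Ours equals that of~\cite{KO} for $m = 1$ and is strictly smaller for $m \geq 2$.
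\item For $k \leq n - m$, ours is at most that of~\cite{XX}, since
\[
m^2(n-k-1) - mC_* = (2m-1)(n-k+1) - 2m^2 \geq m - 1\,.
\]
\item For $k$ close to $m$ or to $n$, the bound of~\cite{AB, KOvol} can be smaller than ours.
\end{itemize}
A further estimate based on interlacing polynomials is due to Xu~\cite{Xu}. Lower bounds are reviewed in~\cite[Section~1.4.2]{KO}.

\subsubsection{Barrier arguments}

The barrier method was introduced by Batson, Spielman and Srivastava~\cite{BSS}. Two short versions of it come close to~\eqref{eqn:tighter}. Ravichandran~\cite{Rav} finds a principal submatrix of small norm by deleting one index at a time. Applied to the projector $X^\dag X$, his Theorem~1.7 gives the factor $n^2 / (\sqrt{k(n-m)} - \sqrt{m(n-k)})^2$ for $k > m$. For large $n$ this is weaker than~\eqref{eqn:looser}. Chkifa, Dolbeault, Krieg and Ullrich~\cite[Theorem~3]{CDKU}, continuing~\cite{CD}, reach the constant of~\eqref{eqn:looser}, but they allow a point to be chosen repeatedly. Neither result gives~\eqref{eqn:tighter}, and the only earlier proof of~\eqref{eqn:tighter} that we know is the one in~\cite{KO}.

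\subsection{Organization}

Subsections~\ref{sec:goal}--\ref{sec:main} contain the entire proof and end with Theorem~\ref{thm:main}. Subsection~\ref{sec:relation} says which ideas are borrowed and which parts of the original argument become unnecessary. Section~\ref{sec:conclusion} concludes.

\section{A greedy selection algorithm with a fixed barrier step}

Throughout, $x_j$ is the $j$-th column of $X$, the eigenvalues of a symmetric matrix are ordered as $\lambda_1 \geq \dots \geq \lambda_m$, and $\preceq$ is the positive semidefinite order.

\subsection{The goal of the selection process}\label{sec:goal}

Let $\cS$ be the set of selected indices, let $\cR = \overline{1,n} \setminus \cS$, and put
\[
R = \sum_{j \in \cR} x_j x_j^T\,.
\]
If $XX^T = \nu I$, then $\lambda_m(X_\cS X_\cS^T) = \nu - \lambda_1(R)$. So we aim to make $\lambda_1(R)$ small by removing $k$ terms from $R$.

\begin{definition}
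The \textit{potential} of a positive semidefinite matrix $R \in \R^{m \times m}$ at a \textit{barrier} $u > \lambda_1(R)$ is
\[
\Psi_u(R) = \tr \left( R(uI - R)^{-1} \right) = \sum_{i=1}^m \frac{\lambda_i(R)}{u - \lambda_i(R)} = u \tr (uI - R)^{-1} - m\,.
\]
Whenever we write $\Psi_u(R) \leq \varepsilon$, the condition $u > \lambda_1(R)$ is part of the statement.
\end{definition}

We need two properties of the potential.
\begin{itemize}
\item All terms of the sum are non-negative. Keeping only the first one, we get
\begin{equation}\label{eqn:top}
\Psi_u(R) \leq \varepsilon \implies \lambda_1(R) \leq \frac{\varepsilon u}{1 + \varepsilon}\,.
\end{equation}
\item Let $B = (uI - R)^{-1}$ and $j \in \cR$. The Sherman--Morrison formula, applied to the last expression for $\Psi_u$, gives
\begin{equation}\label{eqn:update}
\Psi_u(R - x_j x_j^T) = \Psi_u(R) - u\, \frac{x_j^T B^2 x_j}{1 + x_j^T B x_j}\,.
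\end{equation}
\end{itemize}

\subsection{One step of the selection process}

The next lemma says that removing the best column pays for lowering the barrier by one. It holds for arbitrary vectors $x_j \in \R^m$.

\begin{lemma}\label{lem:step}
Let $R = \sum_{j \in \cR} x_j x_j^T$ with $|\cR| = r \geq 1$. Let $\tau > 0$ and
\begin{equation}\label{eqn:hypothesis}
u = r - 1 + \left(1 - \frac{1}{m}\right)\tau\,, \qquad 0 < \varepsilon \leq \frac{u\tau}{r + \tau}\,.
\end{equation}
If $\Psi_{u+1}(R) \leq \varepsilon$, then $\lambda_1(R) < u$ and $\min_{j \in \cR} \Psi_u(R - x_j x_j^T) \leq \varepsilon$.
\end{lemma}

\begin{proof}
Write $\lambda_i = \lambda_i(R)$. By~\eqref{eqn:hypothesis} we have $\varepsilon < u$, so~\eqref{eqn:top} gives $\lambda_1 \leq \varepsilon(u+1)/(1+\varepsilon) < u$. Denote the minimum in the statement by $a'$, and put $B = (uI - R)^{-1}$,
\[
a = \tr(RB) = \sum_{i=1}^m \frac{\lambda_i}{u - \lambda_i}\,, \qquad b = \tr(RB^2) = \sum_{i=1}^m \frac{\lambda_i}{(u - \lambda_i)^2}\,.
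\]
\begin{enumerate}[wide]
\item As $j$ runs over $\cR$, the numerators of the fractions in~\eqref{eqn:update} add up to $b$, and their positive denominators add up to $r + a$. One of the fractions is therefore at least $b/(r+a)$, and
\begin{equation}\label{eqn:average}
a' \leq a - \frac{ub}{r + a}\,.
\end{equation}

\item The Cauchy--Schwarz inequality bounds $b$ from below in two ways:
\begin{align}
a^2 &\leq \left( \sum_{i=1}^m \frac{\lambda_i}{u + 1 - \lambda_i} \right) \left( \sum_{i=1}^m \frac{\lambda_i (u + 1 - \lambda_i)}{(u - \lambda_i)^2} \right) \leq \varepsilon (a + b)\,, \label{eqn:cs1} \\
a^2 &\leq m \sum_{i=1}^m \frac{\lambda_i^2}{(u - \lambda_i)^2} = m (ub - a)\,. \label{eqn:cs2}
\end{align}

\item If $ua/(r+a) \geq \varepsilon$, then $a > 0$, and~\eqref{eqn:average} and~\eqref{eqn:cs1} give
\[
a' \leq a - \frac{\varepsilon b}{a} \leq \varepsilon\,.
\]
If $ua/(r+a) < \varepsilon$, then $a < \tau$ by~\eqref{eqn:hypothesis}, and~\eqref{eqn:average} and~\eqref{eqn:cs2} give
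\[
a' \leq a - \frac{a + a^2/m}{r + a} = \frac{\bigl(r - 1 + (1 - 1/m)a\bigr)\,a}{r + a} \leq \frac{ua}{r + a} < \varepsilon\,. \qedhere
\]
\end{enumerate}
\end{proof}

\subsection{A fixed schedule for the barrier}

Let $k < n$, and let $p = n - k + 1$ be the number of candidates at the last step. For $\tau > 0$, define
\begin{equation}\label{eqn:parameters}
u_r = r + \left(1 - \frac{1}{m}\right)\tau\,, \qquad \varepsilon = \frac{u_{n-k}\,\tau}{p + \tau} > 0\,, \qquad \nu = \frac{\varepsilon u_n}{m + \varepsilon}\,.
\end{equation}
The barrier stands at $u_r$ when $r$ columns remain. The level $\varepsilon$ is the largest that Lemma~\ref{lem:step} allows at the last step, and the scale $\nu$ makes the initial potential equal to $\varepsilon$.

\begin{proposition}\label{stt:schedule}
Let $XX^T = \nu I$. Starting from $\cR = \overline{1,n}$, for $r = n, n-1, \dots, p$ move from $\cR$ to $\cS$ an index $j$ that minimizes $\Psi_{u_{r-1}}(R - x_j x_j^T)$. Then $\lambda_1(R) < u_{r-1}$ at the start of each step, and after these $k$ steps
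\begin{equation}\label{eqn:tau_bound}
\frac{\lambda_m(X_\cS X_\cS^T)}{\nu} \geq \frac{k - m + 1 - (m-1)p/\tau}{n + (m-1)\tau/m}\,.
\end{equation}
\end{proposition}

\begin{proof}
Initially $\Psi_{u_n}(\nu I) = m\nu/(u_n - \nu) = \varepsilon$. The ratio
\[
\frac{u_{r-1}}{r + \tau} = 1 - \frac{1 + \tau/m}{r + \tau}
\]
increases with $r$, so~\eqref{eqn:hypothesis} holds with $u = u_{r-1} = u_r - 1$ for all $r \geq p$. By induction, Lemma~\ref{lem:step} applies at every step, and at the end $\Psi_{u_{n-k}}(R) \leq \varepsilon$. Now~\eqref{eqn:top} gives
\[
\frac{\lambda_1(R)}{\nu} \leq \frac{u_{n-k}}{u_n} \cdot \frac{m + \varepsilon}{1 + \varepsilon} \leq \frac{u_{n-k}}{u_n} \left(1 + \frac{m-1}{\varepsilon}\right) \overset{(*)}{=} 1 - \frac{k - (m-1)(1 + p/\tau)}{u_n}\,,
\]
where $(*)$ uses $u_{n-k} = u_n - k$ and $u_{n-k}/\varepsilon = 1 + p/\tau$. Since $\lambda_m(X_\cS X_\cS^T) = \nu - \lambda_1(R)$, this is~\eqref{eqn:tau_bound}.
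\end{proof}

\subsection{The complete algorithm and main theorem}\label{sec:main}

It remains to choose $\tau$ and to pass to a general matrix by an LQ decomposition. Algorithm~\ref{alg:main} does both. We count operations in exact arithmetic with square roots, and break ties by taking the smallest index.

\begin{algorithm}[htbp]
\caption{Greedy selection with a fixed barrier step.}\label{alg:main}
\begin{algorithmic}[1]
\Require $X \in \R^{m \times n}$ of rank $m$, and $k \in \overline{m,n}$.
\Ensure $\cS \subseteq \overline{1,n}$ with $|\cS| = k$.
\State If $k = n$, \textbf{return} $\overline{1,n}$.
\State $p \gets n - k + 1$, $\tau \gets \sqrt{mp}/\sigma(C_*)$. Define $u_r$ and $\nu$ by~\eqref{eqn:parameters}.
\State Compute a thin LQ decomposition $X = LQ$, rescaled so that $QQ^T = \nu I$. Denote the columns of $Q$ by $q_j$.
\State $\cR \gets \overline{1,n}$, $R \gets \nu I$.
\For{$r = n, n-1, \dots, p$}
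    \State $B \gets (u_{r-1} I - R)^{-1}$.
    \State $s \gets \argmax_{j \in \cR}\ \norms{Bq_j}^2 / (1 + q_j^T B q_j)$.
    \State $\cR \gets \cR \setminus \{s\}$, $R \gets R - q_s q_s^T$.
\EndFor
\State \textbf{return} $\cS = \overline{1,n} \setminus \cR$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $X \in \R^{m \times n}$ have rank $m < n$, and let $k \in \overline{m,n}$. The deterministic Algorithm~\ref{alg:main} returns a set $\cS$ of exactly $k$ indices such that $X_\cS$ has rank $m$ and
\begin{equation}\label{eqn:main}
\normxi{X_\cS^\dag}^2 \leq \sigma(C_*)^{-2}\, \normxi{X^\dag}^2\,, \qquad \xi \in \{2, F\}\,,
\end{equation}
with $\sigma$ and $C_*$ given by~\eqref{eqn:sigma} and~\eqref{eqn:C}. In particular, the bounds~\eqref{eqn:tighter} and~\eqref{eqn:looser} hold.

If a product of $X^T$ with a vector costs $T_X \geq n$ operations, the algorithm uses $O(km^3 + kmT_X)$ operations. For dense $X$ this is $O(nkm^2)$.
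\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
\item Proof of~\eqref{eqn:main}. Let $\sigma = \sigma(C_*)$. By~\eqref{eqn:sigma} we have $\sigma \leq 1$, which settles the case $k = n$. Let $k < n$. By~\eqref{eqn:update}, the loop runs the process of Proposition~\ref{stt:schedule} on $Q$, and so all the inverses $B$ exist. For $\tau = \sqrt{mp}/\sigma$, the right-hand side of~\eqref{eqn:tau_bound} equals
\[
\frac{k - m + 1 - \sqrt{C_*}\,\sigma}{n + \sqrt{C_*}/\sigma} \overset{\eqref{eqn:sigma}}{=} \frac{n\sigma^2 + \sqrt{C_*}\,\sigma}{n + \sqrt{C_*}/\sigma} = \sigma^2\,.
\]
Hence $Q_\cS Q_\cS^T \succeq \sigma^2 QQ^T$. Multiplying by $L$ on the left and $L^T$ on the right gives $X_\cS X_\cS^T \succeq \sigma^2 XX^T$. Thus $X_\cS$ has rank $m$, and
\[
(X_\cS X_\cS^T)^{-1} \preceq \sigma^{-2} (XX^T)^{-1}\,.
\]
Comparing largest eigenvalues gives~\eqref{eqn:main} for $\xi = 2$, and comparing traces gives it for $\xi = F$.

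\item Proof of~\eqref{eqn:tighter} and~\eqref{eqn:looser}. Put $C_1 = n(m-1)^2/m$ and $C_2 = n(m-1)$. Then $C_* \leq C_1 \leq C_2$, so~\eqref{eqn:main} remains true with $C_1$ or $C_2$ in place of $C_*$. Since $C_1 + n(k-m+1) = n\alpha^2/m$ and $C_2 + n(k-m+1) = nk$,
\[
\sigma(C_1) = \frac{\alpha - m + 1}{\sqrt{mn}}\,, \qquad \sigma(C_2) = \frac{\sqrt{k} - \sqrt{m-1}}{\sqrt{n}}\,.
\]
The second value gives~\eqref{eqn:looser}. For $k > 1$ the first gives~\eqref{eqn:tighter}, because $\alpha > 1$ and $(\alpha - 1)(\alpha - m + 1) = m(k - \alpha)$. For $m = k = 1$ it gives the required factor $n$.

\item Proof of the operation count. The entries of $X$ can be read off from $m$ products of $X^T$ with coordinate vectors, and the LQ decomposition takes $O(nm^2)$ operations. Both costs are $O(kmT_X)$, since $m \leq k$ and $n \leq T_X$.

In each of the $k$ iterations, we form $B$ and $L^{-T}B$ and update $R$ in $O(m^3)$ operations. The vectors $Bq_j$ are the transposed rows of $X^T(L^{-T}B)$, which costs $mT_X$. Finding $s$ takes another $O(nm)$. The total is $O(km^3 + kmT_X)$, and $T_X = O(nm)$ for a dense matrix. \qedhere
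\end{enumerate}
\end{proof}

\subsection{Relation to previous studies}\label{sec:relation}

Moving a barrier in equal steps, and finding a good rank-one update by the Sherman--Morrison formula and averaging, is the method of~\cite{BSS}. We follow~\cite{KO} in using a single barrier, unweighted columns, an average over the remaining columns only, and the LQ reduction. Lowering an upper barrier while deleting indices is the approach of~\cite[Section~3]{Rav}. Inequality~\eqref{eqn:cs1} expresses the concavity of $u \mapsto 1/\Psi_u(R)$, and the first case in Lemma~\ref{lem:step} adapts the concavity argument of~\cite[Proposition~3.1]{Rav}. A related Cauchy--Schwarz step appears in~\cite[Claim~3.6]{BSS} and~\cite[Lemma~18]{CDKU}. The function $\Psi_u(R)/m$ is also known: it is the moment transform used in~\cite{MSS} to bound the roots of multiplicative convolutions. Our part is the use of this potential for Problem~\ref{prm:subset}, together with the two-case argument in Lemma~\ref{lem:step}. The second case produces the factor $1 - 1/m$, which is what separates~\eqref{eqn:tighter} from~\eqref{eqn:looser}.

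The potential of~\cite{KO} is $\Phi_l(Y) = \tr(Y - lI)^{-1}$ with $Y = X_\cS X_\cS^T$. If $XX^T = \nu I$ and $l = \nu - u$, then
\[
\Psi_u(R) = u\,\Phi_l(Y) - m\,.
\]
At a given barrier the two potentials therefore prefer the same column. The difference is that we keep $u\Phi_l$ bounded, rather than $\Phi_l$, as the barrier moves. This shortens the proof in three places.

\begin{itemize}
\item Summing over the remaining columns produces exactly $a = \Psi_u(R)$ and $b = -\partial_u \Psi_u(R)$. In terms of $\Phi_l$, the exclusion of the selected columns leaves extra terms to estimate. The one-step analysis in~\cite[Lemma~1 and Proposition~1]{KO} uses Chebyshev's sum inequality three times and proves a strengthening of~\cite[Claim~3.6]{BSS}. Here~\eqref{eqn:cs1} and~\eqref{eqn:cs2} suffice.

\item In~\cite{KO} the guaranteed step is a root of a quadratic equation that depends on the current barrier, and the next barrier is found by bisection. The roots have to be located, and the barrier sequence is then bounded by comparing two auxiliary classes of sequences, epichains and subchains~\cite[Propositions~2--4 and Lemma~2]{KO}. Our step is always one, so this part disappears.

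\item The final maximization in~\cite[Proposition~5]{KO}, with its separate case $m = 1$, is replaced by one substitution into~\eqref{eqn:sigma}.
\end{itemize}

Algorithm~4 of~\cite{KO} also adjusts the barrier adaptively to improve its behaviour in practice. The guarantee does not need this, and Algorithm~\ref{alg:main} omits it. We have run no experiments and make no claim about how the two algorithms compare on typical inputs.

\section{Conclusion}\label{sec:conclusion}

The theorem of Kozyrev and Osinsky follows from one averaging step and two Cauchy--Schwarz inequalities, once the potential is attached to the unselected columns. The proof covers both norms and all $m \leq k \leq n$, and it keeps the operation count $O(km^3 + kmT_X)$. It also replaces $n$ by $n - k + 1$ in the constant $C$ of~\eqref{eqn:sigma}. For $k \leq n - m$, one greedy algorithm thus meets both the bound of~\cite{KO} and the interlacing bound of~\cite{XX}, without computing eigenvalues or characteristic polynomials.

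\begin{thebibliography}{99}

\bibitem{AB}
H.~Avron and C.~Boutsidis.
Faster subset selection for matrices and applications.
\textit{SIAM J. Matrix Anal. Appl.}, 34(4):1464--1499, 2013.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\textit{SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{CD}
A.~Chkifa and M.~Dolbeault.
Randomized least-squares with minimal oversampling and interpolation in general spaces.
arXiv:2306.07435, 2023.

\bibitem{CDKU}
A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich.
Constructive discretization and approximation in reproducing kernel Hilbert spaces.
arXiv:2602.18719, 2026.

\bibitem{CM}
A.~\c{C}ivril and M.~Magdon-Ismail.
On selecting a maximum volume sub-matrix of a matrix and related problems.
\textit{Theoret. Comput. Sci.}, 410(47--49):4801--4811, 2009.

\bibitem{KO}
I.~Kozyrev and A.~Osinsky.
Subset selection for matrices in spectral norm.
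arXiv:2507.20435, 2025.

\bibitem{KOvol}
I.~Kozyrev and A.~Osinsky.
Subset selection for matrices by volume sampling.
arXiv:2610.08576, 2026.

\bibitem{MSS}
A.~Marcus, D.~A. Spielman, and N.~Srivastava.
Finite free convolutions of polynomials.
arXiv:1504.00350, 2015.

\bibitem{Rav}
M.~Ravichandran.
Principal submatrices, restricted invertibility and a quantitative Gauss--Lucas theorem.
arXiv:1609.04187, 2016.

\bibitem{XX}
J.~Xie and Z.~Xu.
Subset selection for matrices with fixed blocks.
arXiv:1903.06350, 2019.

\bibitem{Xu}
Z.~Xu.
New lower bounds for the minimum singular value in matrix selection.
arXiv:2508.10452, 2025.

\end{thebibliography}

\end{document}
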